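# A SHORT PROOF OF OPTIMAL AVERAGING FOR HETEROGENEOUS TREATMENT EFFECTS UNDER REGULAR ADDITIVE SPLINE MODELS

Claude

*Autonomous unpublished manuscript*

Li, Fei, Yang, and Zhang (2026) average additive spline estimators of a conditional treatment effect, with weights cross-validated against matched outcomes. Their main theorem states that the resulting squared loss is asymptotically the smallest attainable when the candidates are sufficiently misspecified. We give a self-contained proof whose only concentration tool is Markov's inequality. One orthogonal projection reduces the theorem to the triangle inequality. The proof needs no fourth moments and no bound on the spline coefficients, and it uses a weaker growth condition. The number of covariates is fixed, and we make explicit the customary regularity of the spline design: quasi-uniform knots and marginal densities bounded away from zero. A counterexample shows that the theorem is false if this regularity requirement is simply omitted.

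## 1. INTRODUCTION

The conditional average treatment effect (CATE) describes how the benefit of an intervention varies with individual characteristics. Competing estimators of it are hard to validate, because no individual reveals both potential outcomes. Rolling and Yang (2014) use matched pairs for model selection, and Rolling, Yang, and Velez (2019) use them for model combination. Asymptotic optimality in the sense of Hansen (2007) is obtained for linear CATE models by Zhao et al. (2024) and by Shi, Zhang, and Zhong (2023). Li, Fei, Yang, and Zhang (2026), hereafter LFYZ, treat additive splines with nearest neighbor matching. Zhao et al. (2026) study a quantile counterpart.

Optimality is commonly proved by expanding the weight criterion and showing that its cross terms are uniformly negligible (see, e.g., Gao et al., 2019, Lemma 1). These terms are awkward in the setting of LFYZ. An outcome can serve as a match many times, matches cross the folds, and the model dimensions grow. LFYZ prove their Theorem 1 through bounds on the matching errors, uniform convergence of spline coefficients to quasi-true values, and lemmas in a supplement. We know of no other proof. We were unable to consult that supplement, so our comparison is with the argument as their article describes it.

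In this article, we prove the theorem from one observation: all cross-validated predictions lie in a small linear space that does not depend on the outcomes. The weights respond only to the part of the matching error that lies in this space.

This simplifies the argument in three ways. First, no cross term is estimated, and dependence between predictions and matched outcomes is irrelevant. Second, we work with fitted functions, so the proof needs no B-spline eigenvalue bounds, coefficient bounds, or approximation theory. Third, the remaining estimates are crude enough to prove directly, without limit theory for matching or matrix concentration inequalities. The argument also gives a convergence rate under a weaker growth condition.

One hypothesis, Condition 6, is not printed by LFYZ. It requires quasi-uniform knots and marginal densities bounded away from zero, and it holds for equally spaced knots when the support is a cube. Any proof needs some such hypothesis: Proposition 1 gives a design that satisfies their printed conditions and violates their conclusion.

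The individual devices have precedents. Projecting noise onto the span of a dictionary is classical in aggregation (Nemirovski, 2000; Tsybakov, 2003; Bellec, 2017), and Peng, Li, and Yang (2023) deduce optimality of Mallows averaging from oracle inequalities. Here the dictionary depends on the noise, so we project onto a larger, foldwise space. Our least squares calculation follows Newey (1997) and Cohen, Davenport, and Leviatan (2013). Splitting a sample to amplify a probability bound goes back at least to Nemirovsky and Yudin (1983). Lemma 1 is an elementary substitute for estimates of Abadie and Imbens (2006), and Lemma 2 is a norm comparison of the kind used by Stone (1985).

Section 2 describes the model, and Section 3 defines the averaging estimator. Section 4 states the results, and Section 5 concludes. Appendix A contains the entire proof. Appendix B, which that proof does not use, contains the counterexample.

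## 2. MODEL FRAMEWORK

The observations $(U_i,T_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. The covariate vector $U_i$ has compact convex support $\mathbb U\subset[a,b]^p$, with $p$ fixed. The treatment is $T_i\in\{0,1\}$, and the outcome is $Y_i=Y_i(T_i)$. Let $\mu_t(u)$ and $\sigma_t^2(u)$ be the mean and variance of the potential outcome $Y_i(t)$ given $U_i=u$. The target is the vector $\Delta$ with entries $\Delta_i=\mu_1(U_i)-\mu_0(U_i)$.

**Condition 1.** $T_i\perp\{Y_i(0),Y_i(1)\}\mid U_i$.

**Condition 2.** For some $\eta>0$, $\eta<\mathrm P(T_i=1\mid U_i=u)<1-\eta$ on $\mathbb U$.

Put $\varepsilon_i=Y_i-\mu_{T_i}(U_i)$. Given all covariates and treatments, these errors are independent, with mean zero and variances $\sigma^2_{T_i}(U_i)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\underline\lambda$ for the smallest eigenvalue. The law of $U_i$ given $T_i=t$ is $P_t$, and $\|\cdot\|_t$ is the $L^2(P_t)$ norm. The positive constants $c$ and $C$ may change between occurrences, but depend neither on $n$ nor on the candidate model. Inequalities are asserted for large $n$.

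### 2.1. Estimation Method

There are $K_n$ candidate models. For group $t$, model $k$ specifies a subset of the covariates and a knot sequence in $[a,b]$. These define the linear space $V_{k,t}$ of functions

$$h(u)=\nu+\sum_l h_l(u_l),\qquad u\in\mathbb U.$$

The sum runs over the chosen covariates, and each $h_l$ belongs to the spline space of fixed degree $\gamma$ and dimension $m^{(k)}_{n_t}$. The knots may depend on the group sizes $n_0$ and $n_1$, but not otherwise on the data.

All fits are least squares fits in $V_{k,t}$. The centered B-spline regression of LFYZ is one way to compute them. When a minimizer is not unique, any measurable choice may be used.

## 3. MODEL AVERAGING AND THE CHOICE OF WEIGHTS

### 3.1. The Averaging Estimator

Let $S_{t,0}=\{i:T_i=t\}$, and let $\hat g_{k,t,0}\in V_{k,t}$ be fitted to the outcomes in $S_{t,0}$. Define

$$\hat\Delta^{(k)}_i=\hat g_{k,1,0}(U_i)-\hat g_{k,0,0}(U_i),\qquad \hat\Delta(\omega)=\sum_{k=1}^{K_n}\omega_k\hat\Delta^{(k)},$$

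where $\omega$ belongs to $\mathcal W=\{\omega\in[0,1]^{K_n}:\sum_k\omega_k=1\}$.

### 3.2. The Cross-Validation Criterion

Fix $J\ge2$. Independently of the data, partition the sample into folds $F_1,\dots,F_J$, the first $J-1$ of which have size $\lfloor n/J\rfloor$. Let $\hat g_{k,t,j}$ be fitted to the outcomes in $S_{t,j}=S_{t,0}\setminus F_j$, and set

$$\tilde\Delta^{(k)}_i=\hat g_{k,1,j}(U_i)-\hat g_{k,0,j}(U_i)\quad(i\in F_j),\qquad \tilde\Delta(\omega)=\sum_k\omega_k\tilde\Delta^{(k)}.$$

Fix $M\ge1$. Let $\mathcal J_M(i)$ index the $M$ units of the other group that are closest to $i$ in Mahalanobis distance, based on the sample or population covariance matrix. Define the $n\times n$ matrix $A$ by

$$(Ax)_i=(2T_i-1)\Big(x_i-\frac1M\sum_{j\in\mathcal J_M(i)}x_j\Big).$$

The matched outcome differences are $\hat\tau=AY=\Delta+b_M+A\varepsilon$, where

$$b_{M,i}=\frac{2T_i-1}{M}\sum_{j\in\mathcal J_M(i)}\{\mu_{1-T_i}(U_i)-\mu_{1-T_i}(U_j)\}.$$

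The weight vector $\hat\omega$ is any minimizer over $\mathcal W$ of

$$\mathrm{CV}_n(\omega)=\|\hat\tau-\tilde\Delta(\omega)\|^2.$$

## 4. ASYMPTOTIC PROPERTIES

### 4.1. Asymptotic Optimality

The loss is $L_n(\omega)=\|\hat\Delta(\omega)-\Delta\|^2$. Misspecification is measured through noiseless fits. Let $g^*_{k,t}\in V_{k,t}$ be fitted to the values $\mu_t(U_i)$, $i\in S_{t,0}$, and let $\bar\mu_t$ be their average. Let $\nu_t=\mathrm E(Y_i\mid T_i=t)$, the limit of the mean outcome in group $t$. In this notation, the quasi-true vectors of LFYZ are

$$\Delta^{(k)*}_i=g^*_{k,1}(U_i)-g^*_{k,0}(U_i)+\zeta_n,\qquad \zeta_n=(\nu_1-\bar\mu_1)-(\nu_0-\bar\mu_0).$$

Put

$$\xi_n=\inf_{\omega\in\mathcal W}\Big\|\sum_k\omega_k\Delta^{(k)*}-\Delta\Big\|^2.$$

**Condition 3.** $U_i$ has a density that lies between two positive constants on $\mathbb U$.

**Condition 4.** For $t=0,1$, $\mu_t$ is Lipschitz and $\sigma_t^2$ is bounded on $\mathbb U$.

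**Condition 5.** For some $d>1/2$, $m^{(k)}_{n_t}\asymp n_t^{1/(2d+1)}$ uniformly in $k$ and $t$. We write $m_n=n^{1/(2d+1)}$.

**Condition 6** (Regular design). (i) Each covariate has a marginal density bounded away from zero on $[a,b]$. (ii) The ratio of the longest to the shortest interval of each knot sequence is uniformly bounded.

**Condition 7.** $r_n/\xi_n\to0$ in probability, where $r_n=K_nm_n\log n+n^{1-2/p}$.

Conditions 1–5 are contained in Conditions 1–6 of LFYZ. Their Condition 8 requires $(K_n^2n^{1/2}+n^{1-2/p})/\xi_n\to0$, which implies our Condition 7 because $m_n\log n=o(n^{1/2})$. We do not use their assumptions on fourth moments, on continuity and positivity of the variances, on derivatives of the additive components, or on the size of the quasi-true coefficients.

Condition 6(i) comes from Condition (A4) of Huang, Horowitz, and Wei (2010), which LFYZ cite for their density assumption. It follows from Condition 3 when $\mathbb U=[a,b]^p$. Condition 6(ii) covers the equally spaced knots used in all their computations. We return to both parts in Section 4.2.

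With probability tending to one, $|S_{t,j}|\ge\eta n/4$ for all $t$ and $j$. **In the lemmas, we condition on a treatment sequence with this property.** The pairs $(U_i,Y_i)$ remain independent, and $U_i$ has law $P_{T_i}$. Both $P_0$ and $P_1$ have densities between $c$ and $C$ on $\mathbb U$. All bounds are uniform over these treatment sequences, so the resulting $O_p$ statements also hold unconditionally.

**LEMMA 1.** *Under Conditions 1–4, $\|b_M\|^2=O_p(n^{1-2/p})$ and $\|A\|^2=O_p(\log n)$.*

**LEMMA 2.** *Under Conditions 2, 3, 5, and 6, every $h\in V_{k,t}$ satisfies*

$$\sup_{\mathbb U}h^2\le Cm_n\|h\|_t^2.\tag{1}$$

**LEMMA 3.** *Suppose that Conditions 1–6 hold. Let $g_{k,t}$ be the $L^2(P_t)$ projection of $\mu_t$ onto $V_{k,t}$. If $\hat g$ is any one of $\hat g_{k,t,0},\dots,\hat g_{k,t,J},g^*_{k,t}$, then for all $x>0$,*

$$\mathrm P\Big(\sum_{i=1}^n\{\hat g(U_i)-g_{k,t}(U_i)\}^2>x\Big)\le\frac{Cm_n}{x}+\frac C{n^2}.\tag{2}$$

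Lemma 3 treats the full-sample, cross-validated, and noiseless fits at once. With Lemma 1, it yields the optimality theorem of LFYZ together with a rate.

**THEOREM 1.** *Under Conditions 1–7,*

$$\frac{L_n(\hat\omega)}{\inf_{\omega\in\mathcal W}L_n(\omega)}=1+O_p\Big(\sqrt{r_n/\xi_n}\Big).$$

*In particular, the ratio converges to one in probability.*

**Remark 1.** The projection in the proof does more than shorten it. Bounding the cross term $(A\varepsilon)'(\tilde\Delta^{(k)}-\Delta^{(k)*})$ by the Cauchy–Schwarz inequality gives order $(nm_n)^{1/2}$, even for one model. Neither Condition 7 nor its counterpart in LFYZ requires $\xi_n$ to be that large.

### 4.2. The Role of the Regular Design

LFYZ print only an upper bound on the knot spacings. Taken literally, that is insufficient.

**PROPOSITION 1.** *There is a design with $K_n=2$ and $\mathbb U=[0,1]^3$ that has maximal knot spacing $O(m_n^{-1})$ and satisfies Conditions 1–8 of LFYZ, for which*

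$$\mathrm P\Big(L_n(\hat\omega)>\tfrac32\inf_{\omega\in\mathcal W}L_n(\omega)\Big)\ge\tfrac12-o(1)$$

*along even $n$, whichever least squares solutions are used. Conditions on random quantities are understood to hold in probability.*

Condition 6(i) cannot simply be omitted either, since least squares may then fail to determine the estimator. Let $U_i$ be uniform on $\{u\ge0:\sum_lu_l\le1\}$, with $p>2d+1$ and equally spaced knots. Then $\mathrm P(U_{i,1}>1-x)=x^p$. With probability bounded away from zero, some control has $U_{i,1}>1-n^{-1/p}$ while every treated unit has $U_{i,1}<1-2n^{-1/p}$. Some knot $\kappa$ lies between these thresholds. Adding a multiple of $(u_1-\kappa)_+^\gamma$ to a treatment fit that uses $u_1$ leaves its residuals unchanged, but alters $\hat\Delta^{(k)}$ by an arbitrary amount.

**Remark 2.** Condition 6 enters only through (1). Suppose instead that (1) holds with $n^\alpha$ in place of $m_n$, for some $1/(2d+1)\le\alpha<1/2$. The proof then goes through with that replacement, and optimality still follows from the growth condition of LFYZ.

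## 5. CONCLUSION

For regular additive spline designs, the optimality theorem of LFYZ rests on three facts. Matches are close, no unit is matched very often, and least squares fits are stable. A projection and the triangle inequality combine these facts. We have not revisited the separate results of LFYZ on correctly specified candidates, or their extension to matching after dimension reduction.

## APPENDIX A. PROOFS OF THE LEMMAS AND THE THEOREM

### A.1. Proof of Lemma 1

Let $u\in\mathbb U$ and $r\le\operatorname{diam}\mathbb U$. Shrinking $\mathbb U$ toward $u$ by the factor $r/\operatorname{diam}\mathbb U$ gives a subset of $\mathbb U$ within distance $r$ of $u$. The ball of radius $r$ about $u$ therefore has $P_t$-probability between $cr^p$ and $Cr^p$.

Let $R_i$ be the Euclidean distance from $U_i$ to its $M$th nearest neighbor in the other group. Split that group into $M$ parts of size at least $cn$. If $R_i>r$, then some part has no point within distance $r$ of $U_i$. Hence

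$$\mathrm P(R_i>r)\le M\exp(-cnr^p),\qquad r>0.$$

Integration gives $\mathrm ER_i^2\le Cn^{-2/p}$. A union bound gives $\max_iR_i\le C(\log n/n)^{1/p}$ with probability tending to one.

The covariance matrix of $U_i$ is positive definite. Thus, with probability tending to one, the Mahalanobis and Euclidean distances agree up to constant factors, so that $\|U_i-U_j\|\le CR_i$ for all $j\in\mathcal J_M(i)$. On this event, the Lipschitz condition gives

$$\|b_M\|^2\le C\sum_iR_i^2=O_p(n^{1-2/p}).$$

Moreover, with probability tending to one, all matches lie within distance $\varrho_n=C(\log n/n)^{1/p}$. Unit $j$ then serves as a match at most $N_j=\#\{i\ne j:\|U_i-U_j\|\le\varrho_n\}$ times, and

$$\|Ax\|^2\le2\sum_i\Big(x_i^2+\frac1M\sum_{j\in\mathcal J_M(i)}x_j^2\Big)\le2\big(1+\max_jN_j\big)\|x\|^2.$$

Given $U_j$, the count $N_j$ is a sum of independent indicators with total mean at most $C\log n$. So $\mathrm E\exp(N_j)\le n^C$. Markov's inequality applied to $\sum_j\exp(N_j)$ gives $\max_jN_j=O_p(\log n)$. ∎

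### A.2. Proof of Lemma 2

Fix a coordinate $l$ used by the model. Write $u=(x,v)$ with $x=u_l$, and let $\mathbb U_x=\{v:(x,v)\in\mathbb U\}$. There is a constant $\delta>0$ such that

$$\operatorname{vol}(\mathbb U_x\cap\mathbb U_y)\ge c\qquad\text{for }x,y\in[a,b],\ |x-y|\le2\delta.\tag{3}$$

For a cube, including the case $p=1$, all slices coincide. In general, Conditions 3 and 6(i) give $\operatorname{vol}(\mathbb U_x)\ge c$ for almost every $x$, and compactness extends this to $x=a,b$. The convex sets $\mathbb U_a$ and $\mathbb U_b$ therefore contain balls of a common positive radius. By convexity, each $\mathbb U_x$ contains a ball of that radius whose center is affine in $x$. This proves (3).

By additivity, $h_l(x)-h_l(y)=h(x,v)-h(y,v)$ for $v\in\mathbb U_x\cap\mathbb U_y$. Squaring and integrating over $v$ gives, for $|x-y|\le2\delta$,

$$\{h_l(x)-h_l(y)\}^2\le C\{\Phi(x)+\Phi(y)\},\qquad\Phi(x)=\int_{\mathbb U_x}h(x,v)^2\,dv.\tag{4}$$

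Let $|x-y|\le\delta$, and let $I\ni x$ and $I'\ni y$ be knot intervals. Their lengths are of order $1/m_n$, so (4) holds throughout $I\times I'$. On this rectangle, the difference $h_l(x)-h_l(y)$ is a polynomial of degree at most $\gamma$. By rescaling and the equivalence of norms in finite dimension, its squared maximum is at most $C$ times its mean square. Hence

$$\{h_l(x)-h_l(y)\}^2\le C\Big(\frac1{|I|}+\frac1{|I'|}\Big)\int_a^b\Phi\le Cm_n\|h\|_t^2.$$

A bounded number of steps of length at most $\delta$ joins any two points of $[a,b]$. So each $h_l$, and therefore $h$, has oscillation at most $Cm_n^{1/2}\|h\|_t$. Since $\inf_{\mathbb U}|h|\le\|h\|_t$, (1) follows. ∎

### A.3. Proof of Lemma 3

Write $g=g_{k,t}$. The fit $\hat g$ uses a set $S$ of at least $cn$ units from group $t$, with responses $Z_i=Y_i$ or $Z_i=\mu_t(U_i)$. Let $\psi$ be a vector of functions forming an $L^2(P_t)$-orthonormal basis of $V_{k,t}$, and put $\psi_i=\psi(U_i)$. Applying (1) to $h=\psi(u)'\psi(\cdot)$ shows that $\|\psi(u)\|^2\le Cm_n$.

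By the normal equations, $\hat g-g=\psi'\theta$ with $G\theta=z$, where

$$G=\sum_{i\in S}\psi_i\psi_i',\qquad z=\sum_{i\in S}\psi_i\{Z_i-g(U_i)\}.$$

The summands of $z$ are independent, and they have mean zero by the definition of $g$. Also, $\mathrm E\{Z_i-g(U_i)\}^2\le\|\mu_t\|_t^2+\sup\sigma_t^2\le C$. Therefore $\mathrm E\|z\|^2\le Cnm_n$.

Since $d>1/2$, there is a fixed integer $q$ with $(m_n^2/n)^q\le n^{-2}$. Take $q$ disjoint subsets of $S$, each of size $s=\lfloor|S|/q\rfloor$. For each such subset $B$,

$$\mathrm E\Big\|\frac1s\sum_{i\in B}\psi_i\psi_i'-\mathrm{Id}\Big\|_F^2\le\frac1s\int\|\psi\|^4\,dP_t\le\frac{Cm_n^2}{n}.$$

If this Frobenius norm is at most $1/2$ for even one subset, then the event $\mathcal G=\{\underline\lambda(G)\ge s/2\}$ occurs. Markov's inequality and independence give

$$\mathrm P(\mathcal G^c)\le(Cm_n^2/n)^q\le Cn^{-2}.$$

On $\mathcal G$, the units in $S$ contribute

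$$\sum_{i\in S}(\psi_i'\theta)^2=z'G^{-1}z\le C\|z\|^2/n.$$

A unit $i\notin S$ is independent of the data in $S$. Conditionally on those data and on $\mathcal G$, its contribution has mean

$$\|\psi'\theta\|_{T_i}^2\le C\|\theta\|^2\le C\|z\|^2/n^2.$$

Thus $\mathrm E\{\mathbb I(\mathcal G)\sum_{i=1}^n(\psi_i'\theta)^2\}\le C\,\mathrm E\|z\|^2/n\le Cm_n$, and Markov's inequality gives (2). ∎

### A.4. Proof of Theorem 1

*Step 1: The three versions of each candidate are close.* We have $n\zeta_n^2=O_p(1)$, because $\bar\mu_t$ is an average of bounded independent variables with mean $\nu_t$. Lemma 3 for $k=1$, together with $\|g_{1,t}\|_t\le\|\mu_t\|_t$, gives $\xi_n\le\|\Delta^{(1)*}-\Delta\|^2=O_p(n)$. Condition 7 therefore forces $K_n\le n$ for large $n$.

Now sum (2) over the $2(J+2)K_n$ fits. Uniformly in $k$, each of $\hat\Delta^{(k)}$, $\tilde\Delta^{(k)}$, and $\Delta^{(k)*}$ lies within $O_p(\sqrt{K_nm_n})$ of the vector with entries $g_{k,1}(U_i)-g_{k,0}(U_i)$. Consequently,

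$$\rho_n:=\max_k\big\{\|\tilde\Delta^{(k)}-\hat\Delta^{(k)}\|+\|\hat\Delta^{(k)}-\Delta^{(k)*}\|\big\}=O_p\big(\sqrt{K_nm_n}\big).$$

*Step 2: The projected error is small.* Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the span of all vectors

$$\big(h(U_i)\,\mathbb I(i\in F_j)\big)_{i=1}^n,\qquad h\in V_{k,t},\quad k\le K_n,\quad t\in\{0,1\},\quad 1\le j\le J.$$

Its range contains every $\tilde\Delta(\omega)$ and has dimension at most $CK_nm_n$. Both $H$ and $A$ are functions of the covariates and treatments alone. Hence

$$\mathrm E\big(\|HA\varepsilon\|^2\,\big|\,\{U_i,T_i\}_{i=1}^n\big)\le C\operatorname{tr}(HAA'H)\le CK_nm_n\|A\|^2.$$

Put $D=\hat\tau-\Delta=b_M+A\varepsilon$. By Lemma 1, the conditional Markov inequality, and Step 1,

$$\delta_n:=\rho_n+\|HD\|=O_p(\sqrt{r_n}).$$

*Step 3: The triangle inequality.* Let $Q(\omega)=\|\tilde\Delta(\omega)-\Delta-HD\|$. Since $D-HD$ is orthogonal to both $\tilde\Delta(\omega)$ and $HD$,

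$$\mathrm{CV}_n(\omega)=Q(\omega)^2+2\Delta'(D-HD)+\|D-HD\|^2.$$

The last two terms do not involve $\omega$, so $\hat\omega$ minimizes $Q$. For every $\omega\in\mathcal W$, the triangle inequality gives

$$\big|Q(\omega)-\sqrt{L_n(\omega)}\big|\le\delta_n,\qquad\sqrt{L_n(\omega)}\ge\sqrt{\xi_n}-\delta_n.$$

The first bound yields $\sqrt{L_n(\hat\omega)}\le\inf_\omega\sqrt{L_n(\omega)}+2\delta_n$. By Condition 7, $\delta_n/\sqrt{\xi_n}\to0$ in probability. So, with probability tending to one, the second bound yields

$$1\le\bigg\{\frac{L_n(\hat\omega)}{\inf_{\omega\in\mathcal W}L_n(\omega)}\bigg\}^{1/2}\le1+\frac{2\delta_n}{\sqrt{\xi_n}-\delta_n}=1+O_p\Big(\sqrt{r_n/\xi_n}\Big).$$

Squaring completes the proof. ∎

## APPENDIX B. PROOF OF PROPOSITION 1

We construct a good candidate whose full-sample fit is stable but whose cross-validated fit is not.

*The design.* Let $U_i$ be uniform on $[0,1]^3$, let $T_i$ be a fair coin, and let the errors be fair signs, all independent. Take $\mu_1(u)=u_1$, $\mu_0(u)=u_2$, $J=2$, $M=1$, $d=1$, $\gamma=5$, and $m=\lfloor n^{1/3}\rfloor$.

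The spaces $V_{1,0}$, $V_{2,0}$, and $V_{2,1}$ use only $u_3$, with $m$ equal knot intervals. Lemma 3 applies to each, so their vectors of fitted values lie within $O_p(\sqrt m)$ of the constant vector $1/2$.

The space $V_{1,1}$ uses only $u_1$. Cut $[0,1]$ into $m$ equal cells. In each cell after the first, place six distinct knots within $n^{-2}$ of the left end. In every cell, place one further knot $\kappa$ at distance $\ell=2.4(\log m)/n$ from the right end. Call the part of the cell to the right of $\kappa$ its *tail*.

Binomial tail bounds show that, with probability tending to one, all cells have the following properties.

(a) No unit falls within $n^{-2}$ of the left end. The cell contains at most $Cn/m$ units, and its tail contains at most $C\log n$.

(b) Each of 11 equal parts of the portion left of $\kappa$ contains at least $cn/m$ treated units from $F_2$.

(c) The last nine tenths of the tail contain a treated unit.

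For (c), the total failure probability is at most $m(1-0.45\ell)^n\le m^{-0.08}$.

Six distinct translates of $x^5$ span the quintic polynomials. By (a), least squares in $V_{1,1}$ therefore separates over the cells. Since $\mu_1\in V_{1,1}$, each fit equals $\mu_1$ plus a fit $h$ to the errors. At the observations in a cell,

$$h(x)=\varphi(x)+\beta\{(x-\kappa)_+/\ell\}^5,$$

where the quintic $\varphi$ and the scalar $\beta$ are unrestricted. Apply Lagrange interpolation at points from the six alternate parts in (b), and average over the choices of points. This gives

$$\sup_{\rm cell}\varphi^2\le\frac{Cm}{n}\sum\varphi(U_{i,1})^2,\tag{5}$$

where the sum runs over the cell's treated units from $F_2$ that lie left of $\kappa$.

*The full-sample fit.* Let $W$ be the sum of $h^2$ over the treated units of a cell. By (5) and (c), $\sup\varphi^2\le CmW/n$ and $\beta^2\le CW$. By (a), the sum of $h^2$ over all units of the cell is at most $CW\log n$. The total of $W$ over the cells is the squared norm of a projection of the errors of rank $O(m)$, and so is $O_p(m)$.

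Thus $\hat\Delta^{(1)}$ lies within $o_p(\sqrt n)$ of $(U_{i,1}-1/2)_{i\le n}$, while $\|\hat\Delta^{(2)}\|=o_p(\sqrt n)$. The same holds for the quasi-true vectors. Uniformly in $\omega$,

$$L_n(\omega)/n=(1+\omega_2^2)/12+o_p(1),\qquad\xi_n/n=1/12+o_p(1).\tag{6}$$

Conditions 1–6 and 8 of LFYZ now follow directly. Their Condition 7 requires the quasi-true coefficient vectors to have squared norm $O(m)$, and follows from two standard B-spline facts (Schumaker, 1981). The coefficients of $x\mapsto x$ are averages of knots, which covers $V_{1,1}$. On $m$ equal intervals, a spline $f$ has squared coefficient norm at most $Cm\int f^2$. This covers the other spaces, because Section A.3 gives $\|g^*_{k,t}-1/2\|_t=o_p(1)$ for them.

*The cross-validated fit.* Call a cell *exceptional* if its tail contains exactly one treated unit from $F_2$, and that unit lies within $m^{-1/3}\ell$ of $\kappa$. A given cell is exceptional with probability

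$$\pi_n=\frac n2\cdot\frac{m^{-1/3}\ell}{2}\Big(1-\frac\ell2\Big)^{n/2-1}\sim0.6\,m^{-14/15}\log m.$$

Two given cells are both exceptional with probability $\{1+o(1)\}\pi_n^2$. Since $m\pi_n\to\infty$, Chebyshev's inequality shows that an exceptional cell exists with probability tending to one. Consider the first such cell.

In that cell, the fit from $F_2$ interpolates the lone unit in the tail. Its polynomial part $\varphi$ is the least squares fit to the errors left of $\kappa$, so $\sup|\varphi|\le C$ by (5) and (a). Given the design, the lone unit's error is a fair sign independent of $\varphi$. With conditional probability at least $1/2$, it differs from the value of $\varphi$ by at least one, and then $|\beta|\ge m^{5/3}$.

The treated unit supplied by (c) must belong to $F_1$, and its prediction then has absolute value at least $cm^{5/3}$. Hence $\|\tilde\Delta^{(1)}\|\ge cn^{5/9}$ on an event of probability at least $1/2-o(1)$.

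Both $\|\hat\tau\|$ and $\|\tilde\Delta^{(2)}\|$ are $O_p(\sqrt n)$. Comparing $\mathrm{CV}_n(\hat\omega)$ with its value at $(0,1)'$ gives $\hat\omega_1\|\tilde\Delta^{(1)}\|=O_p(\sqrt n)$. On the event just described, $\hat\omega_1=o_p(1)$, and by (6) the loss ratio is $2+o_p(1)$. ∎
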